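# Limits of Tuning in Multi-Constraint Safety Filters for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-constraint safety filter based on control barrier functions can destroy the global stability of a linear nominal controller. This paper asks for which plants stability can always be recovered by retuning the linear nominal gain, the cost weight, and the barrier gain. We consider controllable plants with $n$ states and $m$ independent, unbounded inputs. The safe sets are bounded polyhedra of relative degree one on which the barrier inequalities are strictly feasible, so a safe stabilizing controller always exists. We show that every such set admits a globally exponentially stabilizing tuning if and only if $\operatorname{rank}[B\;\,AB]\le m+1$ and $n\le m+2$. If the rank condition fails, some safe set has a stable boundary equilibrium under every tuning. If only the dimension condition fails, undesired equilibria can always be removed, but some safe set sustains an oscillation under every tuning.

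## I. Introduction

Safety filters based on control barrier functions (CBFs) divide control design into two tasks. A nominal controller provides stability, and a quadratic program (QP) corrects its input to keep the state safe [2]. For linear plants with several affine constraints, Mousavi, Mestres, and Ames [1] showed how this correction produces boundary equilibria and unstable modes. They also gave Lyapunov certificates of stability for a given choice of gains. When those certificates fail, the natural response is to try other gains. This paper asks whether that response can be relied on: if the safe set can be stabilized at all, must some linear nominal controller and some filter parameters stabilize it?

CBF-based controllers are known to create undesired equilibria [3], [4], which a change of barrier function does not remove [5]. The closest earlier result is [4, Ex. 5.5], where a stable undesired equilibrium persists for all linear nominal controllers. That example involves a nonconvex obstacle. The same paper excludes undesired equilibria for a class of underactuated planar problems, and exhibits half-spaces on which no controller keeps all trajectories bounded. For one affine constraint, [6] gives a sufficient matrix-inequality design of the nominal gain, and [7] describes the planar regions of attraction. For several constraints, [8] characterizes the stabilizing linear feedbacks that satisfy the barrier inequalities on the whole state space, so that no filter is needed.

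Outside the CBF literature, contractive polytopes can always be stabilized by piecewise-linear feedback [9], [10], while saturated linear feedback cannot globally stabilize a chain of three or more integrators [11]. These results leave open what a *filtered linear* feedback can do on a bounded convex set for which safe stabilization is possible.

We answer this question for every controllable plant, over the class of bounded, strictly feasible polyhedral safe sets of relative degree one. The answer depends only on the controllability indices (Cor. 1). We first show that undesired equilibria can always be tuned away when at most one index exceeds one (Thm. 1). We then show that when two indices exceed one, some safe set has a stable undesired equilibrium under every tuning (Thm. 2). Next, for the plants of Thm. 1, we construct a globally stabilizing gain when the largest index is at most three (Thm. 3). Finally, when that index is at least four, we construct a safe set that sustains an oscillation under every tuning (Thm. 4).

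## II. Problem Setup and Closed-Loop Structure

**Notation.** The Euclidean norm is $|\cdot|$, and $\|u\|_G^2=u^\top Gu$. The standard basis vectors are $\mathbf e_i$, and vector inequalities are componentwise. A *convex body* is a compact convex set with nonempty interior. A vector $\nu$ is an *outer normal* of $\mathcal C$ at $x$ if $x$ maximizes $\nu^\top x$ over $\mathcal C$. Distances between sets are Hausdorff distances. The letter $c$ without a subscript denotes a positive constant that may change from line to line. GES means globally exponentially stable relative to the safe set.

### A. Plant, Safe Set, and Tunings

Consider
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$
with $(A,B)$ controllable and $\operatorname{rank}B=m$. The safe set is
$$\mathcal C=\{x: h_i(x):=c_i^\top x+d_i\ge0,\ i=1,\dots,p\}, \tag{2}$$
where $d_i>0$ and $c_i^\top B\ne0$. As in [1], the filter is
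$$u^\star(x)=\arg\min_u\ \tfrac12\|u+Kx\|_G^2\quad\text{s.t.}\quad c_i^\top(Ax+Bu)\ge-\alpha h_i(x)\ \ \forall i. \tag{3}$$
The constraints in (3) say exactly that
$$x^+:=x+\alpha^{-1}(Ax+Bu)\in\mathcal C. \tag{4}$$

**Definition 1.** A convex body $\mathcal C$ is *strictly feasible* if there is $\tau>0$ such that, for each $x\in\mathcal C$, some $u$ gives $x+\tau(Ax+Bu)\in\operatorname{int}\mathcal C$. A safe set (2) is *admissible* if it is bounded and strictly feasible. A *tuning* is a triple $(K,G,\alpha)$ with $A-BK$ Hurwitz, $G\succ0$, $\alpha>0$, and (3) feasible on $\mathcal C$.

By convexity, $\tau$ can always be decreased. Hence (3) is feasible on an admissible set for all large $\alpha$. For any tuning, $u^\star$ is continuous and piecewise affine [12], so solutions are unique and remain in $\mathcal C$. We do not assume that the active constraints are linearly independent throughout $\mathcal C$.

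The next lemma collects standard facts on contractive sets [9], [10].

**Lemma 1.**

(a) A convex body is strictly feasible if and only if $\nu^\top Ax<0$ whenever $0\ne\nu\in\ker B^\top$ is an outer normal at $x$.

(b) Every convex body close enough to a strictly feasible one is strictly feasible.

(c) On an admissible set, some continuous piecewise-linear feedback satisfies (4) for all large $\alpha$ and makes the origin GES.

*Proof.* (a) Necessity is immediate. If strict feasibility fails, there are $\tau_j\to0$ and $x_j\in\mathcal C$ such that $x_j+\tau_jAx_j+\operatorname{Im}B$ misses $\operatorname{int}\mathcal C$. Separation gives unit vectors $\nu_j\in\ker B^\top$ with
$$\nu_j^\top(x_j+\tau_jAx_j)\ge\max_{x\in\mathcal C}\nu_j^\top x .$$
Thus $\nu_j^\top Ax_j\ge0$, and any limit point of $(x_j,\nu_j)$ violates the condition.

(b) Let $\pi$ be a projection along $\operatorname{Im}B$. Strict feasibility means $\pi(I+\tau A)\mathcal C\subset\operatorname{int}\pi\mathcal C$. This inclusion survives small perturbations of a convex body.

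(c) Choose inputs that map every vertex into $\theta\mathcal C$ for some $\theta<1$. Extend them linearly on the cones over a triangulation of $\partial\mathcal C$. The gauge $V$ of $\mathcal C$ then satisfies $V(x+\tau\dot x)\le\theta V(x)$, so its upper Dini derivative satisfies $D^+V\le-(1-\theta)V/\tau$. ∎

Thus any failure of stabilization on an admissible set is due to the form of the controller (3).

### B. Integrator Coordinates

Linear changes of state and input, together with state feedback, preserve admissibility and map tunings bijectively to tunings with the same closed loop. We may therefore use the Brunovský form [13]
$$\xi_i^{(\kappa_i)}=u_i,\qquad i=1,\dots,m,\qquad \kappa_1\ge\dots\ge\kappa_m\ge1 .$$
The state consists of the derivatives $\xi_i^{(l)}$ with $l<\kappa_i$. The number of indices $\kappa_i\ge2$ equals $\operatorname{rank}[B\;\,AB]-m$.

For $\xi\in\mathbb R^m$, let $E\xi$ be the state with position $\xi$ and all higher derivatives zero. Then $Ax+Bu=0$ holds exactly when $u=0$ and $x\in\ker A=\operatorname{Im}E$. Define $L:=GKE$. This matrix is invertible because $A-BK$ is. By (4) and the KKT conditions, the closed-loop equilibria are the points $E\xi\in\mathcal C$ such that
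$$L\xi=-B^\top\nu\quad\text{for some outer normal }\nu\text{ of }\mathcal C\text{ at }E\xi. \tag{5}$$
In particular, nonzero equilibria lie on $\partial\mathcal C$, as in [1, Prop. 1].

## III. Equilibria and Their Removal by Tuning

In this section, we show that the rank of $[B\;\,AB]$ decides whether undesired equilibria can always be removed.

### A. Plants with at Most One Long Chain

**Theorem 1.** Let $\operatorname{rank}[B\;\,AB]\le m+1$ and let $\mathcal C$ be admissible. There are $K$ and $G\succ0$, with $A-BK$ Hurwitz, such that the origin is the only equilibrium for every $\alpha$ that makes (3) feasible on $\mathcal C$. If $m=1$, every tuning has this property.

*Proof.* Put $k=\kappa_1$. Write $x=(\xi_1,\dots,\xi_1^{(k-1)},\xi')$, where $\xi'=(\xi_2,\dots,\xi_m)$, and correspondingly $\nu=(\nu_0,\dots,\nu_{k-1},\nu')$. We first claim that no nonzero outer normal at a point $x=E\xi\in\mathcal C$ satisfies
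$$\nu'=0,\qquad \nu_{k-1}\xi_1\le0. \tag{6}$$

Suppose one does. Since $0\in\operatorname{int}\mathcal C$, we have $\nu_0\xi_1=\nu^\top x>0$. If $\nu_{k-1}=0$, then $B^\top\nu=0$ and $\nu^\top Ax=0$, contrary to Lemma 1(a). Hence $\nu_0$ and $\nu_{k-1}$ have opposite signs, and
$$\textstyle\sum_l\nu_ls^l=(s_0-s)\mu(s)$$
for some $s_0>0$ and some polynomial $\mu$ of degree $k-2$. Padded with zeros, the coefficient vector of $\mu$ satisfies $B^\top\mu=0$ and $\nu^\top=\mu^\top(s_0I-A)$. (An identity of this form also underlies [4, Prop. 4.3].) Let $\hat x$ maximize $\mu^\top x$ over $\mathcal C$. Lemma 1(a) gives $\mu^\top A\hat x<0$, so
$$\nu^\top\hat x>s_0\mu^\top\hat x\ge s_0\mu^\top x=\nu^\top x .$$
This contradicts the choice of $\nu$ and proves the claim.

If $m=1$, then $L>0$ for every tuning, and a nonzero solution of (5) would satisfy (6).

For $m>1$, use any stabilizing gain on the first chain, and let $q>0$ be its position coefficient. Use the nominal input $-\xi'$ on the other chains, and take $G=\operatorname{diag}(1,\varepsilon I)$. At a nonzero equilibrium, (5) reads $\nu_{k-1}=-q\xi_1$ and $\nu'=-\varepsilon\xi'$. If $\mathcal C$ contains the ball of radius $r$ about $0$, then
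$$r|\nu|\le\nu^\top x=\nu_0\xi_1-\varepsilon|\xi'|^2\le|\nu||\xi_1| .$$
Thus $|\xi_1|\ge r$ and $|\nu|\ge qr$. If such equilibria existed along a sequence $\varepsilon\to0$, a limit point of $(x,\nu/|\nu|)$ would satisfy (6). ∎

### B. Plants with Two Long Chains

When $m$ independent constraints are active, they determine the input. The resulting mode is Hurwitz exactly when the constrained outputs are minimum phase [1, Cor. 1], whatever the tuning. The next lemma places several such modes on one admissible set.

**Lemma 2.** For $j=1,\dots,N$, let $x_j\in\ker A$ and $C_j\in\mathbb R^{n\times m}$. Assume that $C_j^\top B$ is invertible and that all invariant zeros of $(A,B,C_j^\top)$ have negative real part. Assume also that
$$\mathcal W_j:=\{x:C_j^\top(x-x_j)\ge0\}$$
contains $0$ and every $x_l$, $l\ne j$, in its interior. Then some admissible $\mathcal C$ coincides with $\mathcal W_j$ near $x_j$ for every $j$. For any tuning on this set with
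$$(C_j^\top B)^{-\top}GKx_j>0, \tag{7}$$
the point $x_j$ is a locally exponentially stable equilibrium.

*Proof.* Fix $j$. Since $0$ is not an invariant zero, $\mathbb R^n=\ker A\oplus\ker C_j^\top$. Write $x=e+\omega$ accordingly, and set $P=I-B(C_j^\top B)^{-1}C_j^\top$. The input that enforces $C_j^\top\dot x=-\gamma C_j^\top x$ gives
$$\dot e=-\gamma e,\qquad \dot\omega=PA\omega+\gamma Pe. \tag{8}$$
The eigenvalues of $PA$ on $\ker C_j^\top$ are the invariant zeros, so this restriction is Hurwitz. Approximating a Lyapunov ellipsoid, we obtain a polytope $\Omega\subset\ker C_j^\top$ around $0$ and a $\tau>0$ such that $I+\tau PA$ maps $\Omega$ into its relative interior.

Let $Q$ be a polytopic neighborhood of $0$ in $\ker A$. Scale $Q$ and $\Omega$ so that $[0,x_j]+Q+\Omega\subset\operatorname{int}\mathcal W_l$ for all $l\ne j$. Define
$$\mathcal C_j:=\big(([0,x_j]+Q)\cap\mathcal W_j\big)+\Omega .$$
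This polytope has $0$ in its interior, lies in every $\mathcal W_l$, and coincides with $\mathcal W_j$ near $x_j$. For small $\gamma>0$, an Euler step of length $\tau$ for (8) maps $\mathcal C_j$ into its interior. Hence $\mathcal C_j$ is strictly feasible.

Let $\mathcal C$ be the convex hull of the $\mathcal C_j$. Taking a common $\tau$ and convex combinations of inputs shows that $\mathcal C$ is strictly feasible. Since $\mathcal C_j\subset\mathcal C\subset\mathcal W_j$, it coincides with $\mathcal W_j$ near $x_j$. Facets with $c_i^\top B=0$ therefore contain no $x_j$. Tilting them slightly gives an admissible set by Lemma 1(b).

At $x_j$, the input $u=0$ satisfies the $m$ constraints of $\mathcal W_j$ with equality and all others strictly. The vector in (7) is the corresponding KKT multiplier. If it is positive, then $u^\star(x_j)=0$ and the active set is constant near $x_j$. There, $x-x_j$ obeys the Hurwitz system (8) with $\gamma=\alpha$. ∎

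It remains to choose the wedges $\mathcal W_j$ so that every tuning satisfies (7) for some $j$.

**Theorem 2.** If $\operatorname{rank}[B\;\,AB]\ge m+2$, there is an admissible safe set on which every tuning has a locally exponentially stable boundary equilibrium.

*Proof.* Here $\kappa_1,\kappa_2\ge2$. Define
$$\Gamma=\{\xi\in\mathbb R^m:\xi_1^4+\xi_2^4=1\},\qquad r(\xi)=(\xi_1^3,\xi_2^3,0,\dots,0)^\top .$$

*Step 1: a finite test for all matrices $L$.* For every $L\ne0$, we claim that some $\xi\in\Gamma$ and $w\in\mathbb R^m$ satisfy $r(\xi)^\top w=-1$ and $w^\top L\xi>0$. Otherwise $L\xi$ is a multiple of $r(\xi)$ for every $\xi\in\Gamma$. Then rows $3,\dots,m$ of $L$ vanish, and by homogeneity
$$(L\xi)_1\,\xi_2^3\equiv(L\xi)_2\,\xi_1^3 .$$
So $\xi_1^3$ divides the linear form $(L\xi)_1$, and $\xi_2^3$ divides $(L\xi)_2$. This forces $L=0$.

By compactness of the unit sphere of matrices, there are finitely many such pairs $(\xi^j,w_j)$ with
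$$\max_j\ w_j^\top L\xi^j\ge c\|L\|\qquad\text{for all }L. \tag{9}$$
After a small perturbation, the planar points $(\xi^j_1,\xi^j_2)$ are distinct. Put $r_j=r(\xi^j)$. Strict convexity of the quartic curve gives $r_j^\top\xi^l<1=r_j^\top\xi^j$ for $l\ne j$.

*Step 2: the wedges.* Let the columns of $T_j$ be the vertices of a simplex in the hyperplane $\{t:r_j^\top t=-1\}$. Choose it so large that
$$T_j^{-1}(-\xi^j)>0,\qquad T_j^{-1}(\xi^l-\xi^j)>0\quad(l\ne j). \tag{10}$$
For $\beta>0$ and $\theta=\beta/(1+\beta)$, define
$$R_j(s)=\Big(I+\frac{\theta s}{s+1}w_jr_j^\top\Big)\operatorname{diag}\big((s+1)^{\kappa_i-1}\big).$$
Only the first two entries of $r_j$ can be nonzero. Hence column $i$ of $R_j$ is a polynomial of degree at most $\kappa_i-1$, and $C_j^\top x:=T_j^{-1}R_j(d/dt)\xi$ is a linear function of the state. It satisfies
$$C_j^\top E=T_j^{-1},\qquad C_j^\top B=T_j^{-1}(I+\theta w_jr_j^\top).$$
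Its invariant zeros are the roots of
$$\det R_j(s)=\big((1-\theta)s+1\big)(s+1)^{n-m-1},$$
which are negative. Together with (10), this verifies the hypotheses of Lemma 2 for $x_j=E\xi^j$.

*Step 3: the multipliers.* We have $(C_j^\top B)^{-1}=(I-\beta w_jr_j^\top)T_j$. The entries of the vector in (7) are therefore $(t+\beta w_j)^\top L\xi^j$, where $t$ ranges over the columns of $T_j$. Fix $\beta$ so that $\beta c>|t||\xi^j|$ for all $j$ and all such $t$, with $c$ as in (9). For any tuning, $L\ne0$, and the index attaining the maximum in (9) satisfies (7). ∎

**Remark 1.** Fix $D\ge1$. Thm. 2 also holds with $-Kx$ replaced by an arbitrary polynomial nominal controller $u_{\rm nom}$ of degree at most $D$ for which the origin is an isolated equilibrium. The safe set then depends on $D$.

To see this, replace $L\xi$ by the nonzero polynomial map $\ell(\xi)=-Gu_{\rm nom}(E\xi)$, and replace the exponent $4$ by an even $\bar D>D+1$. Only Step 1 changes. The irreducible polynomial $\Phi=\xi_1^{\bar D}+\xi_2^{\bar D}-1$ changes sign, so it divides every polynomial that vanishes on $\Gamma$. If $\ell$ is parallel to $r$ on $\Gamma$, then $\ell_i=0$ for $i\ge3$, and
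$$\ell_1\xi_2^{\bar D-1}-\ell_2\xi_1^{\bar D-1}=\Phi g,\qquad \deg g<D .$$
Comparing the terms of degree below $\bar D-1$ gives $g=0$. Divisibility then gives $\ell=0$, as before.

## IV. Global Stability and Persistent Oscillations

The absence of undesired equilibria does not imply convergence. Throughout this section, $\operatorname{rank}[B\;\,AB]\le m+1$. The first chain then has length $k=n-m+1$, and all other chains have length one.

### A. Global Exponential Stability for Short Chains

**Theorem 3.** Let $\operatorname{rank}[B\;\,AB]\le m+1$ and $n\le m+2$, and let $\mathcal C$ be admissible. For every $G\succ0$ and every $\alpha$ that makes (3) feasible on $\mathcal C$, there is $K$ such that $A-BK$ is Hurwitz and the origin is GES.

*Proof.* If $k=1$, the nominal input $-\alpha x$ gives $x^+=0$ and is never modified. Otherwise, write $x=(z,y)$ with
$$\dot z=Fz+gy_1,\qquad \dot y=u .$$
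Here $(F,g)$ is a single integrator if $k=2$ and a double integrator if $k=3$. Let $Z$ be the projection of $\mathcal C$ onto the $z$-coordinates.

*Step 1: a polyhedral Lyapunov function.* We construct a vector $a$ and a polytope $Z'=\{\zeta:a_i^\top\zeta\le1\ \forall i\}\subset Z$ whose facets are each of one of two types:

1. $a_i^\top g=0$, and $a_i^\top F\zeta<0$ on the facet.
2. $a_i^\top\zeta\le1$ on all of $Z$, and $(a_i^\top g)(a^\top\zeta)>0$ on the facet.

For $k=2$, take $Z'=Z$ and $a=1$. For $k=3$, write
$$Z=\{\zeta: t_-\le\zeta_1\le t_+,\ \ \underline b(\zeta_1)\le\zeta_2\le\bar b(\zeta_1)\},$$
with $\underline b$ convex and $\bar b$ concave. Lemma 1(a) gives $\bar b(t_+)<0<\underline b(t_-)$. Choose $\eta>0$ so small that $\bar b(t_+)+\eta t_+<0<\underline b(t_-)+\eta t_-$.

The concave function $\bar b(t)+\eta t$ is positive on $[t_-,0]$ and has a single zero $s_+\in(0,t_+)$. Likewise, $\underline b(t)+\eta t$ is negative on $[0,t_+]$ and has a single zero $s_-\in(t_-,0)$. Let $Z'=Z\cap\{s_-\le\zeta_1\le s_+\}$. We have $\zeta_2<0$ on its right edge and $\zeta_2>0$ on its left edge, so both are of type 1. For $\eta'$ slightly larger than $\eta$, checking the endpoints gives
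$$\underline b(t)+\eta't<0<\bar b(t)+\eta't\qquad\text{on }[s_-,s_+].$$
With $a=(\eta',1)^\top$, the other edges are therefore of type 2.

*Step 2: the gain.* Write $x^+=(\zeta,v)$. Then $\zeta=z+(Fz+gy_1)/\alpha$ is a linear function of $x$, $v=y+u/\alpha$, and
$$\dot\zeta=F\zeta+gv_1,\qquad \dot x=-\alpha x+\alpha(\zeta,v). \tag{11}$$
For $\lambda>0$, define $K$ by $y-Kx/\alpha=-\lambda(a^\top\zeta)G^{-1}\mathbf e_1$. The filter then selects the $v$ that minimizes
$$\|v\|_G^2+2\lambda(a^\top\zeta)v_1\quad\text{subject to}\quad(\zeta,v)\in\mathcal C. \tag{12}$$

*Step 3: decrease.* Let $V(\zeta)=\max_ia_i^\top\zeta$, and let $i$ attain the maximum at some $\zeta\ne0$ in $Z$. For type 1, compactness gives $a_i^\top\dot\zeta\le-cV$.

For type 2, we have $V\le1$. Choose $\hat v$ with $(\zeta/V,\hat v)\in\mathcal C$. Then $v'=V\hat v$ is feasible in (12). Lemma 1(a), applied with $\nu=(a_i,0)$, and compactness give
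$$a_i^\top(F\zeta+gv_1')\le-cV .$$
Optimality gives $2\lambda(a^\top\zeta)(v_1-v_1')\le\|v'\|_G^2=O(V^2)$. Moreover, $a^\top\zeta$ has the sign of $a_i^\top g$ and magnitude at least $cV$. Hence $a_i^\top g\,(v_1-v_1')\le O(V/\lambda)$. For large $\lambda$, we obtain $D^+V\le-cV$ throughout $Z$.

Finally, scaling a point of $\mathcal C$ over $\partial Z$ provides a feasible point of (12) of norm $O(|\zeta|)$. The minimizer therefore also satisfies $|v|=O(|\zeta|)$, and (11) yields GES. The filter is inactive near the origin, so $A-BK$ is Hurwitz. ∎

### B. A Periodic Orbit on a Convex Surface

Now let $k\ge4$. We will build a convex set whose boundary carries a periodic orbit. Near the orbit, the set will permit fast motion toward the boundary but only slow motion away from it. A linear nominal controller must push in both directions during a period, and the net effect will be to trap the state.

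Set $\chi=(d/dt+1)^{k-4}\xi_1$, and use the coordinates
$$\omega=(\xi_1,\dots,\xi_1^{(k-5)}),\qquad z=(\chi,\dot\chi,\ddot\chi+\chi),\qquad y=(\dot z_3,\xi_2,\dots,\xi_m),$$
where $\omega$ is absent if $k=4$. After a feedback transformation, the plant is
$$\dot\omega=A_\omega\omega+b_\omega z_1,\quad \dot z_1=z_2,\quad\dot z_2=z_3-z_1,\quad\dot z_3=y_1,\quad\dot y=u, \tag{13}$$
with $A_\omega$ Hurwitz.

**Lemma 3.** There are smooth maps $\phi:\mathbb R^3\to\mathbb R$ and $f:\mathbb R^3\to\mathbb R^m$ with bounded second derivatives, and a $T$-periodic solution $(x^\circ,u^\circ)$ of (13) with orbit $\mathcal O$ and mean $(\bar x,0)$, such that:

(a) $\nabla^2\phi\preceq-I$, $\max\phi>0$, and $\dot\phi=\partial_3\phi\cdot(y_1-f_1(z))$ along (13).

(b) On $\mathcal O$, we have $\phi=0$, $y=f(z)$, $\partial_3\phi<0$, and $\dot z\ne0$.

(c) $\mathcal O$ is exponentially stable for the motion on the surface $\{\phi=0,\ y=f(z)\}$.

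(d) The entries of $(x^\circ-\bar x,u^\circ)$ are linearly independent trigonometric polynomials of degree at most $k+m$.

*Proof.* Let $T=2\pi/\sqrt2$. The function $\chi=2+\cos\sqrt2t$ traces a circle on which $|z|^2=10$, $z_1+z_3=4$, $z_3\ge1$, and $\dot z_3=-z_2$. Let $\psi$ be a smooth cutoff, equal to one near this circle and compactly supported in $\{z_3>1/2\}$. For small $\varepsilon>0$, set
$$\phi_1(z)=10-|z|^2+2\varepsilon\,\psi(z)\,z_2\,(z_1+z_3-4).$$
The circle lies in $\{\phi_1=0\}$, which near it is a graph $z_3=H(z_1,z_2)$. It is thus a periodic orbit of the planar system $\dot z_1=z_2$, $\dot z_2=H-z_1$. Along the orbit, the divergence of this system is
$$-\frac{\partial_2\phi_1}{\partial_3\phi_1}=-\frac{z_2}{z_3-\varepsilon z_2}=\frac{\dot z_3}{z_3}-\frac{\varepsilon z_2^2}{z_3(z_3-\varepsilon z_2)} .$$
Its integral over a period is negative.

Fix $\varepsilon$, and let $z^\circ$ be the curve generated by
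$$\chi^\circ=2+\cos\sqrt2t+\varepsilon'\sum_{l=2}^k\cos l\sqrt2t .$$
For small $\varepsilon'>0$, this curve is parametrized by the polar angle of $(z_1-2,z_2)$. Functions on it can be extended using this angle and a fixed cutoff in $\{z_3>1/2\}$. Subtract such an extension of $\phi_1(z^\circ)$ from $\phi_1$, and call the result $\phi$. The correction is $O(\varepsilon')$ in $C^2$, and $\phi(z^\circ)=0$. For small $\varepsilon$ and then small $\varepsilon'$, we have $\nabla^2\phi\preceq-I$, we have $\partial_3\phi<0$ on $\{z_3\ge1/2\}$, and the divergence integral along $z^\circ$ is negative. The planar orbit is therefore exponentially stable. Adding the stable linear system for $\omega$, with its periodic response $\omega^\circ$, preserves this property.

On $\{z_3>1/2\}$, define
$$f_1=-\frac{z_2\,\partial_1\phi+(z_3-z_1)\,\partial_2\phi}{\partial_3\phi}.$$
This equals $-z_2$ away from the supports of the cutoffs, so we extend it by $-z_2$ elsewhere. The identity in (a) then holds everywhere, and it gives $\dot z_3^\circ=f_1(z^\circ)$. For $i\ge2$, choose $f_i$ with compact support and $f_i(z^\circ(t))=\cos((k+i)\sqrt2t)$. Set $y^\circ=f(z^\circ)$ and $u^\circ=\dot y^\circ$. This proves (a)–(c).

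The mean-zero part of $\xi_1^\circ$ contains $k$ distinct positive frequencies, so its derivatives of orders $0,\dots,k$ are linearly independent. Each remaining chain has a frequency of its own. This proves (d). ∎

We next choose the constants that define the safe set. Let $R>0$ bound $\|\nabla^2(a^\top f)\|$ for all unit vectors $a$. Let $0<b_1\le-\partial_3\phi\le b_2$ on $\mathcal O$. By equivalence of norms, there is $\varrho>0$ such that
$$\int_0^T|\ell|\,dt\ge\varrho\max_t|\ell(t)| \tag{14}$$
for every $T$-periodic, $\mathbb R^m$-valued trigonometric polynomial $\ell$ of degree at most $k+m$. Fix $M>b_2RT/(b_1\varrho)$.

Let $\Omega$ be a Lyapunov ellipsoid of $A_\omega$ that contains $\omega^\circ$ in its interior. Take it so large that $\dot\omega$ points strictly inward on $\partial\Omega$ whenever $\phi(z)\ge0$. Define
$$Y=\{e\in\mathbb R^m:|e-M\mathbf e_1|\le M+R\},$$
$$\mathcal C_0=\{x:\ \omega\in\Omega,\ \phi(z)\ge0,\ y\in f(z)+\phi(z)Y\}.$$
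The conditions on $(z,y)$ are equivalent to
$$a^\top y\le a^\top f(z)+(Ma_1+M+R)\,\phi(z)\qquad\text{for all }|a|=1 .$$
Each right-hand side is concave, by the choice of $R$. Thus $\mathcal C_0$ is a convex body. It contains $\mathcal O$, and hence $\bar x$.

Since $A\bar x=0$, translation by $\bar x$ leaves the plant unchanged. We keep the coordinates (13) and regard $\bar x$ as the target, so the nominal input is $-K(x-\bar x)$.

### C. Oscillations under Every Tuning

The main difficulty is to obtain an estimate that is uniform over large gains and ill-conditioned weights. We do this by adapting the regret estimate for projected gradient descent [14] to the filter.

**Proposition 1.** For every $r>0$, there is $\sigma>0$ with the following property. Let $\mathcal C$ be a polytope within distance $\sigma$ of $\mathcal C_0$. Let $K$, $G\succ0$, and $\alpha>0$ be arbitrary, with (4) feasible on $\mathcal C$. Then every filtered trajectory that starts in $\mathcal C$ within distance $\sigma$ of $\mathcal O$ stays within distance $r$ of $\mathcal O$.

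*Proof.* Suppose not, and take a sequence of counterexamples with $\sigma\to0$. We omit the sequence index. Limits and the symbols $O(\cdot)$, $o(\cdot)$ refer to this sequence, and we pass to subsequences freely. On $\mathcal C$,
$$\phi\ge-O(\sigma),\qquad \operatorname{dist}\big(y-f(z),\phi Y\big)=O(\sigma),\qquad|\dot\phi|=O(|\phi|+\sigma), \tag{15}$$
where the last bound follows from Lemma 3(a).

*Step 1: the barrier gain is large.* At $t=0$, both $\phi$ and $\dot\phi$ are $O(\sigma)$, and $|\dot z|\ge c$. By (4) and strong concavity,
$$-O(\sigma)\le\phi(z+\dot z/\alpha)\le\phi(z)+\dot\phi/\alpha-|\dot z|^2/(2\alpha^2).$$
Hence $1/\alpha=O(\sqrt\sigma)$. With $\delta:=\sigma^{1/4}$, both $\sigma$ and $1/\alpha$ are $o(\delta)$.

*Step 2: the last period before escape.* As long as $\phi\le\delta$ and $x$ is near $\mathcal O$, the variables $(\omega,z_1,z_2)$ obey the surface dynamics of Lemma 3(c) up to an $O(\delta)$ perturbation. The variables $z_3$ and $y$ are within $O(\delta)$ of their surface values. Exponential stability of $\mathcal O$ therefore keeps $x$ within $o(1)$ of $\mathcal O$ until $\phi$ first reaches $\delta$. Since the trajectory escapes, this must happen.

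By (15) and Grönwall's inequality, the time needed tends to infinity, and $c\delta\le\phi\le\delta$ during the preceding interval of length $T$. Shift this interval to $[0,T]$, so that
$$\phi|_{t=T}\ge\phi|_{t=0}. \tag{16}$$
On $[0,T]$, the state converges uniformly to a time shift of $x^\circ$, which we again call $x^\circ$. The function $\phi/\delta$ converges uniformly to some $\eta>0$, by (15) and the Arzelà–Ascoli theorem. The bounded function
$$e:=(y-f(z))/\phi$$
converges weak-$*$ in $L^\infty$ to some $e_\infty$, which takes values in $Y$.

Scaling $G$ does not change the filter, so we may assume $\|[GK\;\,G]\|=1$. Then $\|G\|\le1$, and $[GK\;\,G]\to\Lambda\ne0$. Define
$$\ell(t):=-\Lambda\begin{bmatrix}x^\circ(t)-\bar x\\ u^\circ(t)\end{bmatrix}.$$
By Lemma 3(d), $\ell$ is a nonzero trigonometric polynomial with mean zero.

*Step 3: comparison with feasible inputs.* Fix a smooth curve $\tilde e:[0,T]\to\operatorname{int}Y$, and put
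$$\tilde y=f(z)+\phi(z)\tilde e,\qquad \Delta=y-\tilde y=\phi\,(e-\tilde e).$$
By (15), $\dot{\tilde y}\to u^\circ$ uniformly. The point $(\omega,z,\tilde y)$ is the center of a ball of radius $c\delta$ contained in $\mathcal C_0$. Since $\sigma$ and $1/\alpha$ are $o(\delta)$ and $\mathcal C$ is convex,
$$(\omega,z,\tilde y)+\alpha^{-1}(\dot\omega,\dot z,\dot{\tilde y})\in\mathcal C .$$
By (4), the input $u'=\dot{\tilde y}-\alpha\Delta$ is therefore feasible at $x$. Optimality of $u^\star=\dot y$ gives
$$(u^\star-u')^\top G\big(u^\star+K(x-\bar x)\big)\le0 .$$
Define $\ell_\sigma:=-G(K(x-\bar x)+\dot{\tilde y})$, which converges uniformly to $\ell$. Since $u^\star-u'=\dot\Delta+\alpha\Delta$, the last inequality becomes
$$\ell_\sigma^\top(\Delta+\dot\Delta/\alpha)\ \ge\ \Delta^\top G\dot\Delta+\|\dot\Delta\|_G^2/\alpha\ \ge\ \tfrac12\tfrac{d}{dt}\|\Delta\|_G^2. \tag{17}$$

We have $\Delta=O(\delta)$. Applying (15) at $x^+\in\mathcal C$ gives $y+\dot y/\alpha=f(z)+O(\delta)$, so $\Delta+\dot\Delta/\alpha=O(\delta)$ as well. Now integrate (17) over $[0,T]$. The right-hand side contributes $O(\delta^2)$. Replacing $\ell_\sigma$ by $\ell$ costs $o(\delta)$. Integration by parts gives $\int\ell^\top\dot\Delta/\alpha=O(\delta/\alpha)$. Dividing by $\delta$ and passing to the limit yields
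$$\int_0^T\eta\,\ell^\top(e_\infty-\tilde e)\,dt\ge0 .$$
By approximation, this holds for every measurable $\tilde e$ with values in $Y$. Hence $e_\infty(t)$ maximizes $\ell(t)^\top e$ over the ball $Y$ for almost every $t$. Since $\ell$ has finitely many zeros,
$$e_\infty=M\mathbf e_1+(M+R)\,\ell/|\ell|\qquad\text{a.e.} \tag{18}$$

*Step 4: the contradiction.* Because $\ell$ has mean zero, (14) gives
$$\int_0^T\Big(1+\frac{\ell_1}{|\ell|}\Big)dt\ \ge\ \frac{\int_0^T(|\ell|+\ell_1)\,dt}{\max|\ell|}\ \ge\ \varrho .$$
Lemma 3(a) gives $\frac{d}{dt}\log\phi=\partial_3\phi\cdot e_1$. By (18),
$$\log\frac{\phi|_{t=T}}{\phi|_{t=0}}\ \longrightarrow\ \int_0^T\partial_3\phi(z^\circ)\Big[M\Big(1+\frac{\ell_1}{|\ell|}\Big)+R\frac{\ell_1}{|\ell|}\Big]dt\ \le\ -b_1M\varrho+b_2RT<0 .$$
This contradicts (16). ∎

**Theorem 4.** Let $\operatorname{rank}[B\;\,AB]\le m+1$ and $n\ge m+3$. There are an admissible safe set $\mathcal C$ and a nonempty open set $\mathcal U\subset\mathcal C$ with the following property. Under every tuning, every trajectory starting in $\mathcal U$ stays in a fixed neighborhood of a periodic orbit of the plant and does not converge to any point.

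*Proof.* Choose $r$ so small that $\dot z\ne0$ on the closed $r$-neighborhood of $\mathcal O$, and take $\sigma$ from Prop. 1. This neighborhood contains no equilibrium under any feedback, so a trajectory confined to it cannot converge. It remains to find an admissible set within distance $\sigma$ of $\mathcal C_0$ that contains $\mathcal O$ in its interior.

Let $\nu=(\nu_\omega,\nu_z,0)\in\ker B^\top$ be an outer normal of $\mathcal C_0$ at $x$. The projection of $\mathcal C_0$ onto $(\omega,z)$ is $\Omega\times\{\phi\ge0\}$. If $\nu_z\ne0$, then $\phi(z)=0$, $y=f(z)$, and $\nu_z$ is parallel to $\nabla\phi$. Lemma 3(a) then gives $\nu_z^\top\dot z=0$. Also, $\nu_\omega^\top\dot\omega\le0$ by the choice of $\Omega$. Thus $\nu^\top Ax\le0$.

Let $\mathcal E$ be a small Lyapunov ellipsoid, centered at $0$, of any stabilizing linear feedback. It satisfies the strict inequality of Lemma 1(a). An outer normal of a Minkowski sum is an outer normal of both summands, so $\mathcal C_0+\mathcal E$ is strictly feasible. It contains $\mathcal C_0$ in its interior. By Lemma 1(b), a close enough polytope has both properties, and its facets can be tilted so that $c_i^\top B\ne0$. After translating $\bar x$ to the origin, this polytope is admissible. Take $\mathcal U$ to be a small neighborhood of the translated orbit. ∎

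Combining Thms. 1–4 gives the classification.

**Corollary 1.** Let $(A,B)$ be controllable, with $\operatorname{rank}B=m$.

1. Every admissible safe set has a tuning without undesired equilibria if and only if $\operatorname{rank}[B\;\,AB]\le m+1$.
2. Every admissible safe set has a tuning that makes the origin GES if and only if $\operatorname{rank}[B\;\,AB]\le m+1$ and $n\le m+2$.

Statement 2 remains true if GES is replaced by convergence to the origin from almost every initial state in the safe set.

## V. Illustrative Examples and Discussion

The first example shows the mechanism of Thm. 2 for a point mass in the plane, where four wedges suffice.

**Example 1.** Let $\ddot\xi=u$ with $\xi\in\mathbb R^2$, and consider the eight affine constraints
$$|\xi_1-\dot\xi_1|-\tfrac12\xi_2-\dot\xi_2\le1,\qquad |\xi_1+2\dot\xi_1|+\tfrac12\xi_2+\dot\xi_2\le1,$$
$$|\xi_2+2\dot\xi_2|+\tfrac12\xi_1+\dot\xi_1\le1,\qquad |\xi_2-3\dot\xi_2|+\tfrac34\xi_1-\dot\xi_1\le1 .$$
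Exactly two of them hold with equality at each of the rest states $\xi=\pm\mathbf e_1,\pm\mathbf e_2$, and the others hold strictly. The invariant zeros are $\{-\tfrac12,-2\}$ at $\pm\mathbf e_1$ and $\{-\tfrac12,-\tfrac12\}$ at $\pm\mathbf e_2$. Lemma 2 completes these four wedges to an admissible set.

For the nominal controller $-K_p\xi-K_d\dot\xi$, we have $L=GK_p$. Condition (7) takes the following form.

| Rest state | Condition for a stable undesired equilibrium |
|---|---|
| $\mathbf e_1$ | $L\mathbf e_1\in\operatorname{int}\operatorname{cone}\{(1,1),(-2,-1)\}$ |
| $-\mathbf e_1$ | $L\mathbf e_1\in\operatorname{int}\operatorname{cone}\{(1,-1),(-2,1)\}$ |
| $\mathbf e_2$ | $L\mathbf e_2\in\operatorname{int}\operatorname{cone}\{(-1,-2),(1,3)\}$ |
| $-\mathbf e_2$ | $L\mathbf e_2\in\operatorname{int}\operatorname{cone}\{(1,-2),(-1,3)\}$ |

Avoiding all four conditions requires $|L_{21}|\le L_{11}$ and $2|L_{12}|\le-L_{22}$. These inequalities imply $\det L\le0$. However, $\det K_p$ is the constant coefficient of the nominal characteristic polynomial, so every tuning has $\det L>0$. At least one of the four rest states is therefore a stable equilibrium.

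The second example locates the threshold for single-input plants.

**Example 2.** For $\xi^{(n)}=u$ with scalar $u$, no tuning on an admissible set has an undesired equilibrium (Thm. 1). If $n\le3$, every admissible set can be stabilized by a filtered linear controller (Thm. 3). If $n\ge4$, some admissible set cannot (Thm. 4). A search for boundary equilibria would detect nothing wrong with that set.

The negative results concern specially constructed safe sets. We do not claim that these sets are typical, that they have few facets, or that they satisfy the global constraint qualification assumed in [1]. Their consequence for design is that no certificate of global stability, however refined, can succeed on them for any tuning. One must change the safe set or the class of controllers, for example to the feedback of Lemma 1(c).

## VI. Conclusions

This paper determined the controllable linear plants for which retuning a CBF-QP filter with a linear nominal controller always suffices on bounded, strictly feasible polyhedral safe sets of relative degree one. They are the plants with at most one controllability index above one and none above three. For every other plant, some such set has a stable boundary equilibrium under every tuning, or a persistent oscillation under every tuning, although a safe stabilizing controller exists. The smallest number of constraints needed for these obstructions, and the effect of input bounds, remain open.
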